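# Data-Driven Moment-Based Chance Constraints with Independent Variables: A Sharp Threshold in the Dimension

Claude

*Autonomous unpublished manuscript*

## Abstract

Chance constraints are often enforced through Cantelli's inequality, with sample moments in place of the true ones and a margin added for the estimation error. Comden, Zamzam, and Bernstein gave such a margin for independent bounded random variables, with constants that do not depend on the number of variables. We determine how far this margin can be reduced when the guarantee must cover every feasible decision, and hence the one that an optimizer selects.

For $n$ independent variables with known bounded ranges, $N$ samples, and a risk level $\alpha\le 1/2$, there is a sharp threshold $\rho_\alpha$ satisfying
$$\Phi^{-1}(1-\alpha)<\sqrt{\rho_\alpha}\le\Phi^{-1}(1-\alpha)+1 .$$
If $n/N$ tends to a limit below $\rho_\alpha$, then the unmodified Cantelli factor is safe with only a vanishing Euclidean margin, even though there may be fewer samples than variables. If the limit is above $\rho_\alpha$, then no method that builds a feasible set from the samples can both be safe and converge to the known-moment constraint. More generally, for $n$ polynomial in $N$, we find the exact asymptotic trade-off among the dimension, the safety factor, and the $\ell_1$ margin.

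## 1 Introduction

A chance constraint asks that an uncertain inequality fail with probability at most $\alpha$. For a linear inequality, a convenient way to enforce it is to keep the mean of the left-hand side $k_\alpha:=\sqrt{(1-\alpha)/\alpha}$ standard deviations below the right-hand side. This is a second-order cone constraint, and it is exact for the family of all distributions with a given mean and covariance [2, 3].

In practice the moments are estimated, and an optimizer favors the decisions for which the estimates happen to be optimistic [11]. With $n$ variables and $N$ samples, the resulting bias can reach $\sqrt{n/N}$ standard deviations. This suggests that the factor $k_\alpha$ must be increased unless $n/N\to0$. We show that for independent bounded variables no increase is needed until $n/N$ reaches a critical value, and that beyond this value some additional margin is unavoidable.

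### 1.1 Data-Driven Chance-Constrained Optimization

Most moment-based methods protect against all moments in a confidence region. Balls and ellipsoids around the sample mean are used in [3, 4, 5], and they add a term of order $\sqrt{n/N}$ to the safety factor. For independent variables, Bertsimas, Gupta, and Kallus [6] use simultaneous confidence intervals for the individual means, which add an $\ell_1$ margin. When $n$ is proportional to $N$, neither correction vanishes relative to the standard deviation of a decision spread over all coordinates.

The empirical Chebyshev inequality of [7] and its multivariate version [8] need no confidence region, but the radius in [8] grows as $\sqrt{n/\alpha}$. Sample splitting gives feasibility guarantees with little or no dependence on the dimension, by calibrating a set that covers most of the distribution [9] or by validating a path of solutions to a given problem [10]. Large problems with few samples per coefficient are studied in [12] for uncertain objectives. We are not aware of an earlier result that identifies the least margin needed by an arbitrary method when $n$ grows at least as fast as $N$.

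### 1.2 Dependence on the Dimension

Our starting point is the method of Comden, Zamzam, and Bernstein for independent variables [1, Proposition 12 and Corollary 13]. For variables scaled to $[0,1]$, it replaces $\Pr(\mathbf a^\top\mathbf x>b)\le\alpha$ by
$$\hat{\boldsymbol\mu}^\top\mathbf x+\tfrac12\phi_N\|\mathbf x\|_1+\kappa_Nk_\alpha\sqrt{\|\hat{\mathbf D}\mathbf x\|_2^2+\tfrac12\phi_N\|\mathbf x\|_1^2}\le b. \tag{1}$$
Here $\hat{\boldsymbol\mu}$ is the sample mean, $\hat{\mathbf D}$ is the diagonal matrix of sample standard deviations, $\kappa_N\to1$, and
$$\phi_N=\frac{2+\sqrt{2\ln(4\sqrt N/\alpha)}}{\sqrt N}.$$

These constants do not involve $n$, because the proof in [1] estimates the moments of $\mathbf a^\top\mathbf x$ for a fixed $\mathbf x$. The guarantee does not carry over to optimized decisions, as the following example shows.

Fix $N$ so large that $b_N:=\phi_N/2+\kappa_Nk_\alpha\sqrt{\phi_N/2}<1$. Let every $a_i$ be Bernoulli with mean $q<1$, and minimize $b$ subject to (1) with $\mathbf x$ in the unit simplex. As $n\to\infty$, with probability tending to one some variable has only zero samples, so the optimal $b$ is at most $b_N$. By Markov's inequality for $1-\mathbf a^\top\mathbf x$, every minimizer is then violated with probability at least $1-(1-q)/(1-b_N)$. This is close to one when $q$ is close to one.

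Thus (1) is unsafe when $n$ is very large. When $n$ is proportional to $N$, on the other hand, its $\ell_1$ terms can exceed the standard deviation by an unbounded factor.

### 1.3 Contributions

Throughout, the variables are independent with known bounded ranges, $\alpha\in(0,1/2]$, and $n$ is at most polynomial in $N$.

1. We give a second-order cone constraint, built from sample means and variances, that is safe for all of its feasible decisions (Theorem 2). For $n\le\rho N$ with a fixed $\rho<\rho_\alpha$, it keeps the factor $k_\alpha$ and replaces both $\ell_1$ terms of (1) by $O(\sqrt{\ln N/N})\,\|\mathbf x\|_2$.
2. We prove a matching lower bound for every method that builds a feasible set from the samples, including nonconvex methods that use all the raw data (Theorem 5). The two results give the exact asymptotic trade-off among the dimension, the safety factor, and the $\ell_1$ margin (Corollaries 6 and 8).
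3. We locate $\sqrt{\rho_\alpha}$ within one unit of the Gaussian quantile $\Phi^{-1}(1-\alpha)$, and within $o(1)$ as $\alpha\to0$ (Theorem 7). In particular, $\rho_\alpha\sim2\ln(1/\alpha)$. The same estimates hold for the threshold when safety is required only of solutions to convex programs (Remark 2).

## 2 Distributionally Robust Chance Constraints

After an affine change of each coordinate, the random vector $\mathbf a$ has a product distribution $P$ on $[0,1]^n$. Write $\boldsymbol\mu$ for its mean and $\mathbf D=\operatorname{diag}(\sigma_1,\dots,\sigma_n)$ for its standard deviations. A *decision* is a pair $(\mathbf x,b)\in\mathbb R^{n+1}$, and its violation probability is
$$V_P(\mathbf x,b):=\Pr(\mathbf a^\top\mathbf x>b\mid\mathbf a\sim P).$$
Let $\overline V_P(\mathbf x,b)$ be the supremum of this probability over all product distributions on $[0,1]^n$ with the same means and variances as $P$. This is the type of family used in [1, Remark 2]. Cantelli's inequality gives $\overline V_P\le\alpha$ whenever $\boldsymbol\mu^\top\mathbf x+k_\alpha\|\mathbf D\mathbf x\|_2\le b$.

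We observe $N$ independent samples from $P$, and the sample variances $\hat\sigma_i^2$ use the divisor $N$. The dimension $n$ and a margin parameter $\tau\ge0$ may depend on $N$. A *method* assigns to the samples, measurably, a closed set $F_N\subseteq\mathbb R^{n+1}$ of decisions. We consider two properties of a method.

**Safety.** The method is *safe* at sample size $N$ if, for every product distribution $P$ on $[0,1]^n$,
$$\mathbb E\sup_{(\mathbf x,b)\in F_N}V_P(\mathbf x,b)\le\alpha .$$
It is *asymptotically safe* if this holds with $\alpha+o(1)$, uniformly in $P$. As in [1], the expectation over the samples removes the need for a separate confidence parameter. The supremum, taken to be zero if $F_N$ is empty, covers every way of selecting a feasible decision.

**Convergence.** The method *attains* $(k,\tau)$, where $k\ge0$, if the following holds for every $k'>k$ and $\sigma_0>0$. The probability that $(\mathbf x,b)\in F_N$ tends to one, uniformly over product distributions with $\min_i\sigma_i\ge\sigma_0$ and over nonrandom decisions satisfying
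$$\boldsymbol\mu^\top\mathbf x+\frac{\tau}{2\sqrt N}\|\mathbf x\|_1+k'\|\mathbf D\mathbf x\|_2\le b. \tag{2}$$

Attaining $(k_\alpha,0)$ means converging to the known-moment constraint. The requirement is imposed on one decision at a time, which makes our lower bound stronger. It still suffices for optimization: an optimal solution under (2) is feasible with high probability, so the data-driven optimal value is at least as good.

Let $G$ be standard normal, with density $\varphi$, distribution function $\Phi$, and tail $\bar\Phi=1-\Phi$. Put $z_\alpha:=\Phi^{-1}(1-\alpha)$ and
$$\psi(\tau):=\mathbb E(|G|-\tau)_+^2,$$
so that $\psi(0)=1$. Call a square-integrable random variable $Y$ *admissible* if $\mathbb E\Phi(Y)>\alpha$. Our results are expressed through
$$K_\alpha(s):=\sup_{Y\text{ admissible}}\frac{s-\mathbb EY}{\sqrt{1+\operatorname{Var}Y}},\qquad
\sqrt{\rho_\alpha}:=\inf_{Y\text{ admissible}}\Big\{\mathbb EY+k_\alpha\sqrt{1+\operatorname{Var}Y}\Big\}. \tag{3}$$
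We also use the explicit function
$$K^{\rm c}_\alpha(s):=\sup_{y>0}\sqrt{\Phi(y)/\alpha-1+(s-y)_+^2}. \tag{4}$$

**Lemma 1.** *Let $\alpha\in(0,1/2]$. On $s\ge0$, the function $K_\alpha$ is convex, nondecreasing, and 1-Lipschitz, and*
$$k_\alpha\le K^{\rm c}_\alpha(s)\le K_\alpha(s)\le k_\alpha+s.$$
*The supremum in (3) can be restricted to variables with at most two values. Moreover, $K_\alpha(s)=k_\alpha$ if and only if $s^2\le\rho_\alpha$.*

See Appendix B for the proof.

## 3 Data-Driven Guarantees

We replace the chance constraint by the convex constraint
$$\hat{\boldsymbol\mu}^\top\mathbf x+\frac{\tau}{2\sqrt N}\|\mathbf x\|_1+k\|\hat{\mathbf D}\mathbf x\|_2+\eta\|\mathbf x\|_2\le b. \tag{5}$$
Like (1), it needs only the sample mean and sample variance of each variable.

**Theorem 2.** *Fix $\alpha\in(0,1/2]$, $B\ge1$, $\rho>0$, and $k$ such that $k\ge K_\alpha(s')$ for some $s'>\sqrt\rho$. There is a constant $C$, depending only on these quantities, with the following property. For all $N\ge2$, $n\le N^B$, and $\tau\ge0$ satisfying*
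$$n\,\psi(\tau)\le\rho N,$$
*the feasible set $F_N$ of (5) with $\eta=C\sqrt{\ln N/N}$ satisfies*
$$\mathbb E\sup_{(\mathbf x,b)\in F_N}\overline V_P(\mathbf x,b)\le\alpha$$
*for every product distribution $P$ on $[0,1]^n$. In addition, this method attains $(k,\tau)$.*

By Lemma 1, we may take $k=k_\alpha$ whenever $\rho<\rho_\alpha$. If also $n\le\rho N$, we may take $\tau=0$.

The reason no increase is needed is as follows. Cantelli's inequality is nearly tight only for distributions close to a two-point law. For a sum of independent bounded variables, this requires that a small part of the sum dominate it, and the mean of that part is estimated accurately. A large bias can come only from a part spread over many variables. That part also smooths the distribution, which creates slack in Cantelli's inequality.

Lemma 3 measures this slack, and Lemma 4 bounds the estimation error that it has to absorb. Their proofs are in Appendices C and D, and Theorem 2 is proved in Appendix E.

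**Lemma 3.** *Fix $\alpha\in(0,1/2]$, $s>0$, and $\gamma\in(0,1]$. There are constants $t\in(0,\alpha/16]$ and $M<\infty$ with the following property. For every $n$, $\mathbf x$, and $\mathbf D$, there is an index set $H$ with $\sum_{i\in H}\sigma_i^2\le M+1$ such that*
$$\Pr\Big((\mathbf a-\boldsymbol\mu)^\top\mathbf x>k\|\mathbf D\mathbf x\|_2-sw\Big)\le\alpha-\delta,\qquad w:=\Big(\sum_{i\notin H}x_i^2\sigma_i^2\Big)^{1/2}.$$
*This holds for every product distribution on $[0,1]^n$ with standard deviations $\mathbf D$, every $\delta\in[0,t]$, and every $k\ge\max\{K_\alpha(s+\gamma),k_{\alpha-\delta}\}$.*

The division into $H$ and its complement is a version of the critical-index argument for linear threshold functions [13].

**Lemma 4.** *Fix $B\ge1$ and $s>\sqrt\rho>0$. Put*
$$\ell:=\sqrt{\frac{\ln(nN)}{N}},\qquad\bar\sigma_i:=\max\{\sigma_i,\ell\},\qquad e_i:=\Big(|\mu_i-\hat\mu_i|-\frac{\tau}{2\sqrt N}\Big)_+ .$$
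*There are constants $N_0$ and $c$ such that, if $N\ge N_0$, $n\le N^B$, and $n\psi(\tau)\le\rho N$, then for every product distribution on $[0,1]^n$, with probability at least $1-c\ell^2$,*
$$\sigma_i\le\hat\sigma_i+3\ell\ \text{ and }\ e_i\le3\ell\bar\sigma_i\ \text{ for all } i,\qquad\sum_{i=1}^n\frac{e_i^2}{\bar\sigma_i^2}\le s^2. \tag{6}$$

**Remark 1.** The constant $C$ produced by the proof is large, so Theorem 2 describes scaling and is not a tuning rule for small $N$. The term containing $\eta$ cannot simply be deleted. Take $\tau=\eta=0$, $n\sim\rho N$, and Bernoulli variables with mean $1/N$. The indicator vector of the variables whose samples are all zero is feasible with $b=0$, and its violation probability tends to $1-\exp(-\rho/e)$.

## 4 Limits for Arbitrary Data-Driven Methods

We next show that the factor in Theorem 2 cannot be lowered by any method.

**Theorem 5.** *Let $\alpha\in(0,1/2]$. Suppose that $n\le N^B$ for a fixed $B$ and that $n\psi(\tau)/N\to\rho\in(0,\infty)$, possibly along a subsequence. Let a method attain $(k,\tau)$ with $k<K_\alpha(\sqrt\rho)$. Then there are $\epsilon>0$, products $P_N$ of Bernoulli distributions, and nonrandom compact sets $X_N$ of decisions such that, along that subsequence:*

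1. *for large $N$, every decision in $X_N$ has $V_{P_N}\ge\alpha+\epsilon$;*
2. *under $P_N$, the probability that $F_N\cap X_N\neq\emptyset$ tends to one.*

*In particular, the method is not asymptotically safe. If $k<K_\alpha^{\rm c}(\sqrt\rho)$, then each $X_N$ can be chosen convex and second-order cone representable.*

Thus an optimization problem with the additional constraint $(\mathbf x,b)\in X_N$ is feasible with high probability, and its solution is unsafe whatever the objective.

The proof, in Appendix F, uses the standard Bayesian device of exchanging the true parameter for a second draw from the posterior. We first choose a decision independently of the samples, so that the method must accept it. We then couple the second draw with this decision. Under the new parameter the samples have the correct distribution, but the accepted decision is aligned with the estimation error.

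**Corollary 6.** *Let $\alpha\in(0,1/2]$, $n\le N^B$, and $n\psi(\tau)/N\to\rho\in(0,\infty)$. An asymptotically safe method attaining $(k,\tau)$ exists if and only if*
$$k\ge K_\alpha(\sqrt\rho).$$

*Proof.* Necessity is Theorem 5. For sufficiency, apply Theorem 2 with $\rho_j=(\sqrt\rho+1/j)^2$ and $k^{(j)}=\max\{k,K_\alpha(\sqrt\rho+2/j)\}$, obtaining constants $C_j$. Let $j=j(N)\to\infty$ so slowly that $n\psi(\tau)\le\rho_jN$ for large $N$ and $C_j\sqrt{\ln N/N}\to0$. The resulting method is safe for large $N$. Since $k^{(j)}\to k$, the last part of Appendix E shows that it attains $(k,\tau)$. ∎

## 5 The Critical Dimension

It remains to locate $\rho_\alpha$. Define
$$\bar s_\alpha:=\inf_{y>0}\Big\{y+\sqrt{\bar\Phi(y)/\alpha}\Big\}.$$

**Theorem 7.** *For every $\alpha\in(0,1/2]$,*
$$z_\alpha<\sqrt{\rho_\alpha}\le\bar s_\alpha\le z_\alpha+1 .$$
*If $z_\alpha\ge1$, then also $\bar s_\alpha\le z_\alpha+(1+2\ln z_\alpha)/z_\alpha$. Furthermore, $K_\alpha^{\rm c}(s)>k_\alpha$ for all $s>\bar s_\alpha$.*

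See Appendix G for the proof. For example, $2.70<\rho_{0.05}<7.00$ and $5.41<\rho_{0.01}<11.07$. The threshold tends to infinity as $\alpha\to0$. So for a small fixed risk level and large $N$, the factor $k_\alpha$ can be kept with many more variables than samples.

**Corollary 8.** *Let $\alpha\in(0,1/2]$ and $n\le N^B$. An asymptotically safe method attaining $(k_\alpha,\tau)$ exists if and only if*
$$\limsup_{N\to\infty}\frac nN\,\psi(\tau)\le\rho_\alpha .$$
*In particular, asymptotic safety is compatible with convergence to the known-moment constraint exactly when $\limsup n/N\le\rho_\alpha$.*

*Proof.* If the condition holds, use the construction in Corollary 6 with $\rho=\rho_\alpha$, which needs only a bound on the limit superior. Otherwise, there are $\rho>\rho_\alpha$ and a subsequence on which $n\psi(\tau)\ge\rho N$. Increase $\tau$ there until equality holds. This only weakens the convergence requirement, and Theorem 5 applies because $K_\alpha(\sqrt\rho)>k_\alpha$. ∎

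Corollary 8 also gives the best coefficient for the mean correction $\frac12\phi\|\mathbf x\|_1$, where $\phi=\tau/\sqrt N$. The coefficient is zero up to $n=\rho_\alpha N$. Beyond that point it is determined by
$$n\,\psi(\phi\sqrt N)=\rho_\alpha N,$$
so that $\phi\sim\sqrt{2\ln(n/N)/N}$ when $n/N\to\infty$. The value $\phi_N$ in (1) has $\psi(\phi_N\sqrt N)=N^{-1/2+o(1)}$. When it is the only $\ell_1$ term, it therefore supports $N^{3/2+o(1)}$ variables and no more.

**Remark 2.** Suppose that safety is required only of solutions to programs whose objective and other constraints are convex and fixed before sampling. Theorem 2 still applies below $\rho_\alpha$. By the last statements of Theorems 5 and 7, every method attaining $(k_\alpha,\tau)$ fails above $\bar s_\alpha^2$. The square root of the threshold for this weaker requirement therefore lies in $[\sqrt{\rho_\alpha},\bar s_\alpha]$, and it also equals $z_\alpha+o(1)$ as $\alpha\to0$. We do not determine its exact value.

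## 6 Conclusion

For independent bounded variables and polynomial dimension, we determined the smallest asymptotic safety factor that a data-driven feasible set can have for a given $\ell_1$ margin. Below the threshold $\rho_\alpha$, the $\ell_1$ terms of [1] can be replaced by a vanishing Euclidean term while the guarantee is extended to all feasible decisions. Above the threshold, no method can avoid a larger factor or an $\ell_1$ margin.

The lower bound concerns feasible sets that, like (1), are built without reference to the rest of the optimization problem. The threshold for procedures that also use the objective and the other constraints remains open, as does the best constant $C$ at moderate sample sizes.

## Appendix A. Inequalities Used in the Proofs

In (I1)–(I3), $S=\sum_i\xi_i$ is a sum of independent centered variables with $|\xi_i|\le t$.

- **(I1) Berry–Esseen** [19]. If $\operatorname{Var}S=1$, then $\sup_u|\Pr(S\le u)-\Phi(u)|\le t$.
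- **(I2) Cramér** [15, Proposition 4.5]. If $\operatorname{Var}S=1$ and $t\le1$, then $\Pr(S\ge u)/\bar\Phi(u)=1+O((1+u^3)t)$ for $0\le u\le t^{-1/3}$, with an absolute constant.
- **(I3) Bernstein.** For $u>0$, $\Pr(|S|>u)\le2\exp\big(-u^2/(2\operatorname{Var}S+2tu/3)\big)$.
- **(I4) Esseen** [16; 14, Chapter 2]. There is an absolute constant $A$ such that, for independent $\xi_i$ with independent copies $\xi_i'$ and any $\lambda>0$,
$$\sup_u\Pr\Big(u\le\sum_i\xi_i\le u+\lambda\Big)\le A\Big(\sum_i\mathbb E\min\{1,(\xi_i-\xi_i')^2/\lambda^2\}\Big)^{-1/2}.$$
- **(I5) Maurer–Pontil** [17, Theorem 10]. For $N\ge2$ independent samples of a $[0,1]$-valued variable and $L>0$, with probability at least $1-e^{-L}$,
$$\sigma\le\hat\sigma\sqrt{N/(N-1)}+\sqrt{2L/(N-1)}.$$
- **(I6) Sampford** [18]. The hazard rate $m=\varphi/\bar\Phi$ is convex on $\mathbb R$, and $0<m'<1$.

We also use that, for fixed $j\ge1$ and uniformly in $\tau\ge0$,
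$$\mathbb E(|G|-\tau)_+^j=2\varphi(\tau)\int_0^\infty u^je^{-\tau u-u^2/2}\,du\asymp\frac{\varphi(\tau)}{(1+\tau)^{j+1}}. \tag{7}$$

## Appendix B. Proof of Lemma 1

If $Y$ is admissible and independent of $G$, then $\Pr(Y+G>0)>\alpha$. Cantelli's inequality gives $-\mathbb EY\le k_\alpha\sqrt{1+\operatorname{Var}Y}$. Hence $K_\alpha(s)\le k_\alpha+s$, and the infimum in (3) is nonnegative. The function $K_\alpha$ is a supremum of affine functions with slopes in $(0,1]$, so it is convex, nondecreasing, and 1-Lipschitz.

For $y>0$, $q\in(\alpha/\Phi(y),1)$, and $h\ge0$, let
$$Y=y\ \text{ with probability } q,\qquad Y=y-h\ \text{ otherwise}. \tag{8}$$
This variable is admissible. If $\sigma$ is its standard deviation, then $\mathbb EY=y-k_q\sigma$, where $k_q=\sqrt{(1-q)/q}$. Also,
$$\sup_{\sigma\ge0}\frac{s-y+k_q\sigma}{\sqrt{1+\sigma^2}}=\sqrt{k_q^2+(s-y)_+^2}.$$
Letting $q\downarrow\alpha/\Phi(y)$ shows that variables of the form (8) already give $K_\alpha\ge K^{\rm c}_\alpha$. Letting $y\to\infty$ in (4) gives $K_\alpha^{\rm c}\ge k_\alpha$. The equivalence $K_\alpha(s)=k_\alpha\iff s^2\le\rho_\alpha$ now follows from (3).

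Finally, let $0\le k<K_\alpha(s)$. Some admissible $Y$ has $\mathbb EY+k\sqrt{1+\operatorname{Var}Y}<s$, and by approximation in $L^2$ we may assume that it has finite support. The laws on this support with the same value of $\mathbb E\Phi(Y)$ form a polytope whose vertices have at most two atoms. The functional $\mathbb EY+k\sqrt{1+\operatorname{Var}Y}$ is concave in the law, so it is minimized at a vertex. ∎

## Appendix C. Proof of Lemma 3

With $A$ from (I4), set
$$R=\max\{4s,z_{\alpha/8}\},\qquad t=\frac{\alpha\gamma\,\varphi(R+1)}{16},\qquad M=\Big(\frac{4A(2s/t+1)}{\alpha}\Big)^2 .$$
Order the indices by decreasing $|x_i|$. Let $H$ be the shortest initial segment with $\sum_{i\in H}\sigma_i^2>M$, or the set of all indices if there is no such segment. Then $\sum_{i\in H}\sigma_i^2\le M+1$.

If $w=0$, the claim is Cantelli's inequality. Otherwise, scale $\mathbf x$ so that $w=1$. Then $\sum_{i\in H}\sigma_i^2>M$, and $\lambda:=\min_{i\in H}|x_i|$ satisfies $\lambda\ge\max_{i\notin H}|x_i|>0$. Define
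$$Y=\sum_{i\in H}x_i(a_i-\mu_i)-k\|\mathbf D\mathbf x\|_2+s,\qquad T=\sum_{i\notin H}x_i(a_i-\mu_i),\qquad W=Y+T.$$
The variables $Y$ and $T$ are independent, $\operatorname{Var}T=1$, and
$$\mathbb EY+k\sqrt{1+\operatorname{Var}Y}=\mathbb EW+k\sqrt{\operatorname{Var}W}=s. \tag{9}$$

Suppose, for a contradiction, that $p:=\Pr(W>0)>\alpha-\delta$. Then $p>\alpha/2$ and $\sqrt{(1-p)/p}\le k$. The Cauchy–Schwarz inequality and (9) give
$$\mathbb EW_+=p\,\mathbb EW+\operatorname{Cov}(W,\mathbf 1_{W>0})\le p\,\mathbb EW+\sqrt{p(1-p)\operatorname{Var}W}\le ps. \tag{10}$$

*Case 1: $\lambda>t$.* By (10) and Markov's inequality, $\Pr(0<W\le2s)\ge p/2>\alpha/4$.

For $i\in H$ we have $|x_i|\ge\lambda$ and $|a_i-a_i'|\le1$, so
$$\mathbb E\min\{1,x_i^2(a_i-a_i')^2/\lambda^2\}\ge\mathbb E(a_i-a_i')^2=2\sigma_i^2 .$$
By (I4), $W$ lies in any given interval of length $\lambda$ with probability at most $A/\sqrt M$. At most $2s/t+1$ such intervals cover $(0,2s]$. Hence $\Pr(0<W\le2s)\le\alpha/4$, a contradiction.

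*Case 2: $\lambda\le t$.* Applying (I1) to $T$ gives $|p-\mathbb E\Phi(Y)|\le t$.

We also have $\mathbb E\Phi(Y+\gamma)\le\alpha$. Otherwise, $Y+\gamma-\epsilon$ would be admissible for some $\epsilon>0$, and (9) would give $K_\alpha(s+\gamma)>k$. Therefore
$$\gamma\,\varphi(R+1)\Pr(|Y|\le R)\le\mathbb E[\Phi(Y+\gamma)-\Phi(Y)]\le\delta+t\le2t,$$
which gives $\Pr(|Y|\le R)\le\alpha/8$.

Since $T$ is centered and independent of $Y$, Jensen's inequality and (10) give $\mathbb EY_+\le ps$. Thus $\Pr(Y>R)\le p/4$. Combining these bounds,
$$p\le t+\Phi(-R)+\Pr(|Y|\le R)+\Pr(Y>R)\le\frac{\alpha}{16}+\frac\alpha8+\frac\alpha8+\frac p4 .$$
Hence $p\le5\alpha/12$, which contradicts $p>\alpha/2$. ∎

## Appendix D. Proof of Lemma 4

Each $e_i$ decreases with $\tau$, so we may take the smallest $\tau\ge0$ with $n\psi(\tau)\le\rho N$. Then $\psi(\tau)\ge N^{-O(1)}$, and $\tau=O(\sqrt{\ln N})$ by (7). Take $N$ large enough that $\ell\le1/2$, and put $L=\ln(nN)$.

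By (I5), $\sigma_i\le\hat\sigma_i+3\ell$ except with probability $e^{-L}$. By (I3), $|\mu_i-\hat\mu_i|\le3\ell\bar\sigma_i$ except with probability $2e^{-L}$. Thus the first two statements in (6) hold for all $i$ except with probability $3/N$.

We claim that, uniformly in the distribution of $a_i$,
$$N\,\mathbb E\,e_i^2/\bar\sigma_i^2\le(1+o(1))\,\psi(\tau). \tag{11}$$
Put $Z=\sqrt N(\mu_i-\hat\mu_i)/\bar\sigma_i$. Since $\bar\sigma_i\le1/2$, the left side of (11) is at most $\mathbb E(|Z|-\tau)_+^2$. There are three cases.

- *$\tau\le1$.* The variable $Z$ is a sum of independent centered terms bounded by $L^{-1/2}\to0$, with $\operatorname{Var}Z\le1$ and $\mathbb EZ^4\le4$. Along any sequence on which $\operatorname{Var}Z\to v$ and $\tau\to\tau_0$, the central limit theorem and uniform integrability give
$$\mathbb E(|Z|-\tau)_+^2\to\mathbb E(\sqrt v|G|-\tau_0)_+^2\le\psi(\tau_0).$$
Since $\psi(\tau)\ge\psi(1)>0$, this proves (11).
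- *$\tau>1$ and $\sigma_i\le N^{-1/4}$.* By (I3), $\Pr(e_i>0)\le2e^{-\sqrt N/10}$. As $e_i\le1$ and $\bar\sigma_i^2\ge1/N$, the left side of (11) is at most $2N^2e^{-\sqrt N/10}=o(\psi(\tau))$.
- *$\tau>1$ and $\sigma_i>N^{-1/4}$.* For large $N$, the variable $Z$ has variance one, its terms are bounded by $N^{-1/4}$, and $|Z|\le N$. By (I2), $\Pr(|Z|>u)\le(1+o(1))\Pr(|G|>u)$ for $0\le u\le\ln N$. By (I3), $\Pr(|Z|>\ln N)\le2e^{-(\ln N)^2/3}$. Integrating $2(u-\tau)\Pr(|Z|>u)$ over $u\ge\tau$ gives (11).

Now let $\zeta_i=\min\{e_i^2/\bar\sigma_i^2,9\ell^2\}$. These variables are independent. By (11), their sum has mean at most $\rho+o(1)$ and variance at most $9\ell^2(\rho+o(1))$. Chebyshev's inequality gives $\sum_i\zeta_i\le s^2$ except with probability $O(\ell^2)$. When $e_i\le3\ell\bar\sigma_i$ for all $i$, the truncation has no effect, and (6) follows. ∎

## Appendix E. Proof of Theorem 2

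*Safety.* Put $\gamma=\min\{1,(s'-\sqrt\rho)/2\}$ and $s=\sqrt\rho+\gamma$, so that $k\ge K_\alpha(s+\gamma)\ge k_\alpha$. Take $t$ and $M$ from Lemma 3, take $c$ from Lemma 4, and set $\delta=c\ell^2$.

For all sufficiently large $N$, we have $\delta\le t$, and
$$\tilde k:=k+k_{\alpha-\delta}-k_\alpha$$
satisfies $\tilde k\le k+\ell$ and $\tilde k\ge\max\{K_\alpha(s+\gamma),k_{\alpha-\delta}\}$.

Suppose that (6) holds, and let $(\mathbf x,b)$ be any decision satisfying (5). Let $H$ and $w$ be given by Lemma 3. Divide the indices into those with $\sigma_i<\ell$, the remaining indices in $H$, and all others. The Cauchy–Schwarz inequality and (6), applied to these three groups in turn, give
$$\sum_i|x_i|e_i\le s\ell\|\mathbf x\|_2+3\ell\sqrt{M+1}\,\|\mathbf x\|_2+sw .$$
Also, $\|\hat{\mathbf D}\mathbf x\|_2\ge\|\mathbf D\mathbf x\|_2-3\ell\|\mathbf x\|_2$ and $\|\mathbf D\mathbf x\|_2\le\|\mathbf x\|_2$. Therefore
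$$\begin{aligned}
b-\boldsymbol\mu^\top\mathbf x&\ge k\|\hat{\mathbf D}\mathbf x\|_2+\eta\|\mathbf x\|_2-\sum_i|x_i|e_i\\
&\ge\tilde k\|\mathbf D\mathbf x\|_2-sw+\Big[\eta-\big(3k+1+s+3\sqrt{M+1}\big)\ell\Big]\|\mathbf x\|_2 .
\end{aligned}$$
Because $\ell\le\sqrt{(B+1)\ln N/N}$, the bracket is nonnegative when $C$ is large enough. Lemma 3 then gives $\overline V_P(\mathbf x,b)\le\alpha-\delta$ for every feasible decision. The event (6) fails with probability at most $\delta$, so the expected supremum is at most $\alpha$.

For the finitely many remaining values of $N$, enlarge $C$ so that $\eta\ge\sqrt n$. Then (5) implies $b\ge\hat{\boldsymbol\mu}^\top\mathbf x+\|\mathbf x\|_1$, and no point of $[0,1]^n$ violates the decision.

*Convergence.* Here we allow any factors in (5) that tend to $k$ and any $\eta\to0$. Fix a decision satisfying (2), and assume $\min_i\sigma_i\ge\sigma_0$.

The variable $(\hat{\boldsymbol\mu}-\boldsymbol\mu)^\top\mathbf x$ is centered with variance $\|\mathbf D\mathbf x\|_2^2/N$. Writing $a_{j,i}$ for the $j$th sample of $a_i$,
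$$\|\hat{\mathbf D}\mathbf x\|_2^2\le\sum_ix_i^2\,\frac1N\sum_{j=1}^N(a_{j,i}-\mu_i)^2 .$$
The right side has mean $\|\mathbf D\mathbf x\|_2^2$ and variance at most $\|\mathbf D\mathbf x\|_2^4/(N\sigma_0^2)$. Finally, $\eta\|\mathbf x\|_2\le(\eta/\sigma_0)\|\mathbf D\mathbf x\|_2$. Since $k'>k$, Chebyshev's inequality shows that (5) holds with probability tending to one, uniformly as required. ∎

## Appendix F. Proof of Theorem 5

Put $s=\sqrt\rho$ and $d=n-1$. The assumptions and (7) give $\tau=O(\sqrt{\ln N})$ and $d\psi(\tau)/N\to\rho$. By Lemma 1, there are $k'>k$ and an admissible $Y$ with at most two values such that
$$\mathbb EY+k'\sqrt{1+\operatorname{Var}Y}<s. \tag{12}$$
Represent it as $Y=\mathbb EY+h(a_n-q)$, where $h\ge0$ and $a_n$ is Bernoulli with mean $q\in(0,1)$.

For $\boldsymbol\theta\in[0,1]^d$, let $P_\theta$ be the product of Bernoulli distributions with mean vector $\boldsymbol\mu_\theta=(\boldsymbol\theta,q)$. Write $\mathbf x=(\mathbf x^\circ,x_n)$ and define
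$$\Theta_N=\{\boldsymbol\theta:\ |\theta_i-\tfrac12|\le N^{-1/8}\text{ for all } i\},$$
$$X_\theta=\Big\{(\mathbf x,b):\ x_n=h,\ \ \|\mathbf x^\circ\|_2=2,\ \ \|\mathbf x^\circ\|_\infty\le N^{-1/4},\ \ -s\le b-\boldsymbol\mu_\theta^\top\mathbf x\le-\mathbb EY\Big\}.$$

**Step 1: every decision in $X_\theta$ is unsafe.** Let $\boldsymbol\theta\in\Theta_N$ and $(\mathbf x,b)\in X_\theta$. Under $P_\theta$,
$$\mathbf a^\top\mathbf x-b\ge Y+T,\qquad T:=\sum_{i\le d}x_i(a_i-\theta_i). \tag{13}$$
The variable $T$ is independent of $Y$, its variance lies in $[1-4N^{-1/4},1]$, and its terms are bounded by $N^{-1/4}$. By (I1), $V_{P_\theta}(\mathbf x,b)\ge\mathbb E\Phi(Y)-o(1)$ uniformly. Since $\mathbb E\Phi(Y)>\alpha$, this proves the first assertion for any choice of $\boldsymbol\theta\in\Theta_N$.

**Step 2: a decision that the method accepts.** Draw $\theta_1',\dots,\theta_d'$ independently from the $\operatorname{Beta}(r,r)$ distribution, where $r=\lceil\sqrt N\rceil$. This is the law of the median of $2r-1$ uniform variables, so Hoeffding's inequality and $n\le N^B$ give $\Pr(\boldsymbol\theta'\in\Theta_N)\to1$.

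Draw the $N$ samples from $P_{\theta'}$. Independently of everything so far, draw a standard normal vector $\mathbf g\in\mathbb R^d$, and put
$$v_i=\operatorname{sign}(g_i)(|g_i|-\tau)_+,\qquad\mathbf x=\Big(\frac{2\mathbf v}{\|\mathbf v\|_2},\,h\Big),$$
$$b=\boldsymbol\mu_{\theta'}^\top\mathbf x+\frac{\tau}{2\sqrt N}\|\mathbf x\|_1+k'\sqrt{1+\operatorname{Var}Y}.$$
By (7), $\mathbb Ev_i^4=O(\psi(\tau))$ and $\mathbb E|v_i|=O((1+\tau)\psi(\tau))$. Hence
$$\|\mathbf v\|_2^2/N\to\rho\ \text{ in probability},\qquad\|\mathbf v\|_1=O_P(N\sqrt{\ln N}). \tag{14}$$
In particular, $\mathbf v\ne\mathbf0$ with probability tending to one. Set $\mathbf x^\circ=\mathbf0$ when $\mathbf v=\mathbf 0$.

Conditionally on $(\boldsymbol\theta',\mathbf g)$, the decision is fixed and the samples are independent draws from $P_{\theta'}$. The decision satisfies (2) for this distribution because $\|\mathbf D\mathbf x\|_2^2\le1+\operatorname{Var}Y$. For $\boldsymbol\theta'\in\Theta_N$ and large $N$, the standard deviations are bounded away from zero. Since the method attains $(k,\tau)$,
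$$\Pr\big((\mathbf x,b)\in F_N\big)\to1. \tag{15}$$

**Step 3: a second parameter.** Given the samples, the $\theta_i'$ are independent with laws $\operatorname{Beta}(r+S_i,r+N-S_i)$, where $S_i$ counts the ones among the samples of $a_i$. Let $Q_i$ be the quantile function of this law, and define
$$\theta_i:=Q_i(\Phi(g_i)).$$
Since $\mathbf g$ is independent of the samples, $\boldsymbol\theta$ has the same conditional law as $\boldsymbol\theta'$. Consequently, $\Pr(\boldsymbol\theta\in\Theta_N)\to1$, and conditionally on $\boldsymbol\theta$ the samples are independent draws from $P_\theta$.

Let $\hat\theta_i=(r-1+S_i)/(N+2r-2)$ be the posterior mode, and put
$$u_i=2\sqrt N(\theta_i-\hat\theta_i),\qquad u_i'=2\sqrt N(\theta_i'-\hat\theta_i).$$
We claim that
$$\max_i|u_i-g_i|=O_P(N^{-1/5}),\qquad\max_i|u_i'|=O_P(\sqrt{\ln N}). \tag{16}$$

With probability tending to one, $|\hat\theta_i-\frac12|\le2N^{-1/8}$ and $|g_i|\le c_1\sqrt{\ln N}$ for all $i$, where $c_1=\sqrt{2B+2}$. On this event, the conditional density $f_i$ of $u_i$ given the samples is log-concave with mode zero. At $\theta=\hat\theta_i+u/(2\sqrt N)$ with $|u|\le\ln N$,
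$$(\ln f_i)''(u)=-\frac{N+2r-2}{4N}\left(\frac{\hat\theta_i}{\theta^2}+\frac{1-\hat\theta_i}{(1-\theta)^2}\right)=-1+O(N^{-1/4}).$$
Thus $f_i(u)=f_i(0)e^{-u^2/2}(1+O(N^{-1/5}))$ on this interval. By log-concavity, the mass outside the interval is at most $f_i(0)e^{-(\ln N)^2/3}$ for large $N$.

After normalization, both tail probabilities of $f_i$ at any point $|u|\le c_1\sqrt{\ln N}+1$ equal the corresponding normal tails up to a factor $1+O(N^{-1/5})$. The slope of $\ln\bar\Phi$ on $[-1,\infty)$ and the slope of $\ln\Phi$ on $(-\infty,1]$ are bounded away from zero. Corresponding quantiles therefore differ by $O(N^{-1/5})$, which proves the first part of (16). The second part follows because $\mathbf u'$ has the same law as $\mathbf u$.

**Step 4: the accepted decision lies in $X_\theta$.** Using $\mathbf v^\top\mathbf g-\tau\|\mathbf v\|_1=\|\mathbf v\|_2^2$, we obtain
$$b-\boldsymbol\mu_\theta^\top\mathbf x=k'\sqrt{1+\operatorname{Var}Y}+\frac{\tau h}{2\sqrt N}-\frac{\|\mathbf v\|_2^2+\mathbf v^\top(\mathbf u-\mathbf g)-\mathbf v^\top\mathbf u'}{\sqrt N\,\|\mathbf v\|_2}.$$
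By (14) and (16), $\mathbf v^\top(\mathbf u-\mathbf g)=o_P(N)$.

The vector $\mathbf v$ is independent of $\mathbf u'$. Conditionally on $\mathbf u'$, the variable $\mathbf v^\top\mathbf u'$ is therefore centered with variance $\psi(\tau)\|\mathbf u'\|_2^2=O_P(N\ln N)$, so it is also $o_P(N)$. It follows that
$$b-\boldsymbol\mu_\theta^\top\mathbf x\to k'\sqrt{1+\operatorname{Var}Y}-s\quad\text{in probability}.$$
By (12), this limit lies strictly between $-s$ and $-\mathbb EY$. Moreover, $\|\mathbf x^\circ\|_\infty=O_P(\sqrt{\ln N/N})$. Together with (15), this gives
$$\Pr\big(\boldsymbol\theta\in\Theta_N\text{ and }F_N\cap X_\theta\ne\emptyset\big)\to1 .$$
Conditioning on $\boldsymbol\theta$ yields nonrandom $\boldsymbol\theta_N\in\Theta_N$ for which the second assertion holds with $P_N=P_{\theta_N}$ and $X_N=X_{\theta_N}$.

**Step 5: convex sets.** If $k<K_\alpha^{\rm c}(s)$, then Appendix B allows us to choose $Y$ in (12) of the form (8), with $y>0$ and $q\Phi(y)>\alpha$. Enlarge $X_\theta$ by replacing $\|\mathbf x^\circ\|_2=2$ with $\|\mathbf x^\circ\|_2\le2$. The new set is convex and second-order cone representable, and Steps 2–4 are unaffected.

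By (13), every decision in the new set has $V_{P_\theta}\ge q\Pr(T>-y)$. Let $w\le1$ be the standard deviation of $T$. If $w\ge N^{-1/8}$, then (I1) gives
$$\Pr(T>-y)\ge\Phi(y/w)-N^{-1/8}\ge\Phi(y)-N^{-1/8}.$$
If $w<N^{-1/8}$, then Chebyshev's inequality gives $\Pr(T>-y)\ge1-N^{-1/4}/y^2$. In both cases $V_{P_\theta}\ge q\Phi(y)-o(1)$, which exceeds $\alpha$ by a fixed amount for large $N$. ∎

## Appendix G. Proof of Theorem 7

Write $z=z_\alpha\ge0$.

*Upper bounds.* The expression under the square root in (4) equals $k_\alpha^2-\bar\Phi(y)/\alpha+(s-y)_+^2$. Hence $K_\alpha^{\rm c}(s)>k_\alpha$ for $s>\bar s_\alpha$, and Lemma 1 gives $\sqrt{\rho_\alpha}\le\bar s_\alpha$.

For $u\ge0$, we have $\bar\Phi(z+u)\le\alpha e^{-zu}$, so $\bar s_\alpha\le z+u+e^{-zu/2}$. Letting $u\downarrow0$ gives the first upper bound. Taking $u=2\ln z/z$ when $z\ge1$ gives the second.

*Reduction of the lower bound to one variable.* Shifting an admissible $Y$ downward decreases the functional in (3). It therefore suffices to consider $Y$ for which $U:=\Phi(Y)$ has mean exactly $\alpha$.

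Let $\tilde{\mathbb E}$ denote expectation with density $U/\alpha$, and put $J=U/\alpha-1$. Then
$$\mathbb EJ=0,\qquad\mathbb EJ^2+\tilde{\mathbb E}\bar\Phi(Y)/\alpha=k_\alpha^2,\qquad\tilde{\mathbb E}[\alpha/\Phi(Y)]=1 .$$
Applying the Cauchy–Schwarz inequality twice, and then Jensen's inequality,
$$\begin{aligned}
\mathbb EY+k_\alpha\sqrt{1+\operatorname{Var}Y}&\ge\mathbb EY+\mathbb E[JY]+\sqrt{\tilde{\mathbb E}\bar\Phi(Y)/\alpha}\\
&\ge\tilde{\mathbb E}\Big[Y+\sqrt{\bar\Phi(Y)/\alpha}\Big]=z+\tilde{\mathbb E}f(Y),
\end{aligned}$$
where
$$f(y):=y-z+\sqrt{\bar\Phi(y)/\alpha}-\nu\Big(1-\frac{\alpha}{\Phi(y)}\Big),\qquad\nu:=\frac{0.6}{m(z)}\le0.6\sqrt{\pi/2}<0.76 .$$
The function $f$ is continuous and tends to infinity at both ends of the real line. It thus suffices to show that $f>0$ everywhere.

*The range $-z\le y\le z$.* Put $t=(y+z)/2\ge0$ and $t'=\min\{t,\sqrt{\pi/8}\}$. By (I6), together with $m(0)=\sqrt{2/\pi}$ and $m'(0)=2/\pi$,
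$$\frac12\ln\frac{\bar\Phi(y)}{\alpha}=\frac12\int_y^zm\ge\frac{m(t)}2(z-y)\ge\beta(z-y),\qquad\beta:=\frac1{\sqrt{2\pi}}+\frac{t'}{\pi}.$$
For all real $u$, we have $e^{\beta u}-u\ge(1+\ln\beta)/\beta$. In addition,
$$1-\frac\alpha{\Phi(y)}\le\ln\frac{\Phi(y)}\alpha=\int_{-y}^zm\le2t\,m(z),$$
so $\nu(1-\alpha/\Phi(y))\le\min\{1.2t,\nu\}\le1.2t'$. Thus
$$f(y)\ge\frac{1+\ln\beta}{\beta}-1.2t'.$$
The right side is concave in $t'\in[0,\sqrt{\pi/8}]$, because $\beta<1$. Its values at the two endpoints are $0.203\ldots$ and $0.061\ldots$. Hence $f>0$ on this range, and in particular $f(-z)>0.2$.

*The range $y=-z-u$ with $u>0$.* Here $\bar\Phi(y)\ge\bar\Phi(-z)$ and $\alpha/\Phi(y)\ge e^{m(z)u}$. Minimizing over $u$,
$$f(y)\ge f(-z)-u+\nu\big(e^{m(z)u}-1\big)\ge f(-z)-\frac{\ln(5/3)-0.4}{m(z)}>0.2-0.14>0 .$$

*The range $y=z+u$ with $u>0$.* If $u>\nu$, then $f(y)\ge u-\nu>0$. If $u\le\nu$, then $m\le m(z)+\nu$ on $[z,y]$ by (I6), so
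$$f(y)\ge u+1-\tfrac u2\big(m(z)+\nu\big)-\nu .$$
This lower bound is affine in $u$. It equals $1-\nu>0$ at $u=0$ and $1-(0.6+\nu^2)/2>0$ at $u=\nu$.

Hence $\min f>0$, and $\sqrt{\rho_\alpha}\ge z+\min f>z$. ∎
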